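# How Many Demonstrations Can an Adaptive Trial Show Its Language Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted response-adaptive randomization (CARA) designs can use few-shot predictions from a large language model (LLM) to guide allocation and estimation. When demonstrations are sampled from earlier participants in the same arm, past allocation determines what the model sees, and the model's predictions determine future allocation. We ask how many demonstrations $m$ a prompt can contain before this feedback can invalidate the Wald interval, and we find the threshold over all bounded black-box models. With $N$ participants and a fixed number $S\ge4$ of stages, the threshold is $N^{1/\lfloor S/2\rfloor}$. With at least $\log N$ equal stages, including fully sequential updating, it is $\log^4N$. Below the threshold, inference is valid without any convergence assumption on predictions or allocations. Above it, a model can use Neyman allocation to amplify a hidden interim analysis. Under frequent updating, the type I error can then be arbitrarily close to one, even though allocation is asymptotically balanced. Averaging over more prompts changes neither threshold.

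## 1 Introduction

CARA designs revise stratum-specific treatment probabilities as outcomes accrue [Hu and Rosenberger, 2006]. Li et al. [2026a] add few-shot LLM predictions to this process. For each participant and arm, their design averages $B$ predictions, each prompted with $m$ earlier participants from that arm. The calibrated average enters both a Neyman allocation rule and an augmented inverse-probability-weighted (AIPW) estimator. For a fixed number of stages, they prove asymptotic normality, assuming that the averaged prediction has a stable limit and that the nuisance estimates are consistent.

Long context windows make it natural to increase $m$. One might expect every $m=o(N)$ to be harmless, since an average over size-$m$ subsamples of independent data fluctuates by only $O(\sqrt{m/N})$. Related principles give assumption-free guarantees for bagging [Soloff et al., 2024] and adaptive data analysis [Blanc, 2023]. In a CARA trial, however, the predictions influence which records enter the pool. A small fluctuation can therefore pass through the model repeatedly.

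Earlier work does not quantify this effect. Ruan et al. [2025] analyze resampled few-shot predictions as U-statistics in nonadaptive trials. The closest result is that of Li et al. [2026b], who prove stability and asymptotic normality for adaptive pools when demonstrations come from the target's own stratum. That restriction removes the feedback studied here. Podder and Roy [2025] study urn-type processes driven by growing subsamples, for a fixed reinforcement function with a unique equilibrium. More generally, nonconcentrating allocation can produce non-normal limits [Zhang et al., 2020], and standard remedies reweight the estimator or assume that its conditional variance stabilizes [Hadad et al., 2021, Leiner et al., 2026]. We keep the estimator as it is and ask when prompt size alone guarantees validity.

The paper makes three contributions.

1. We prove validity for every bounded model and every $B$ when $S$ is fixed and $m^{\lfloor S/2\rfloor}=o(N)$. For arbitrary update schedules, $m=o(\log^4N)$ suffices. No limiting score is required.

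2. We show that the exponent $1/\lfloor S/2\rfloor$ is exact for every fixed $S\ge4$. In a four-stage trial, prompts that contain a vanishing fraction of the data can already cause undercoverage.

3. We show that, with at least $\log N$ equal stages, worst-case limiting coverage falls from its nominal level to zero as $m$ passes $\log^4N$.

## 2 CARA with few-shot signals: Problem Setup

We study Algorithm 1 of Li et al. [2026a] under the efficiency objective, with the denominator floor used in their implementation. Outcomes are observed by the end of their stage.

### 2.1 Enrollment

Stage $s=1,\dots,S$ enrolls subjects $N_{s-1}<i\le N_s$, where $N_0=0$, $N_S=N$, and $S\ge2$. Write $\pi_s=N_s/N$ and $r_s=\pi_s-\pi_{s-1}$. The schedule is prespecified. It is *fixed* if $S$ and the fractions $r_s>0$ do not depend on $N$, and it has *equal stages* if $r_s=1/S$.

Subject $i$ has a baseline record $W_i$, which includes one of $J$ strata $Z_i$, and potential outcomes $Y_i(0),Y_i(1)$. The subject also receives an independent uniform fold label $k_i\in\{1,\dots,K\}$, with $K\ge2$. Treatment $T_i$ is drawn with probability $e_i=e_s(Z_i)$ using fresh randomness, and $Y_i=Y_i(T_i)$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$. Let $\mathcal G_i$ contain everything generated for the first $i$ subjects.

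### 2.2 Few-shot predictions

The arm-$t$ pool for a subject in stage $s$ and fold $k$ is
$$\mathcal P_{s,t,k}=\{(W_j,Y_j):j\le N_{s-1},\ T_j=t,\ k_j\ne k\}.$$
A prompt contains the target's baseline record and $m$ demonstrations, drawn from this pool uniformly without replacement and in random order. If the pool is too small, a prespecified prompt without trial demonstrations is used.

A *model* is any randomized map from prompts to real numbers. It is specified before the trial and may depend on $N$, the arm, and the stage. It has no memory between calls. The stored signal $Y_i^\dagger(t)$ averages $B$ outputs, with independent randomness for every call. Both $m$ and $B$ may depend on $N$.

### 2.3 Allocation and inference

Fix $\gamma>0$ and $\delta\in(0,1/2)$. From the empirical moments of the first $N_s$ subjects in arm $t$ and stratum $z$, compute
$$\widehat\omega_{t,s}(z)=\frac{\widehat{\mathrm{Cov}}\{Y,Y^\dagger(t)\}}{\max[\widehat{\mathrm{Var}}\{Y^\dagger(t)\},\gamma]},\qquad \widehat v_{t,s}(z)=\widehat{\mathrm{Var}}\{Y-\widehat\omega_{t,s}(z)Y^\dagger(t)\}.$$
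Set $e_1\equiv1/2$ and
$$e_{s+1}(z)=\frac{\widehat v_{1,s}(z)^{1/2}}{\widehat v_{1,s}(z)^{1/2}+\widehat v_{0,s}(z)^{1/2}},\tag{1}$$
truncated to $[\delta,1-\delta]$. Empty cells have zero moments, and $0/0=1/2$ in Eq. (1).

Write $e_{i,1}=e_i$, $e_{i,0}=1-e_i$, and $D_{i,t}=1-\mathbb 1\{T_i=t\}/e_{i,t}$. Define
$$\widehat\varphi_{i,t}=(1-D_{i,t})Y_i+D_{i,t}\big[\widehat\mu_t+\widehat\omega_t\{Y_i^\dagger(t)-\widehat\mu_t^\dagger\}\big].$$
Here the outcome mean $\widehat\mu_t$, signal mean $\widehat\mu_t^\dagger$, and floored slope $\widehat\omega_t$ use all arm-$t$ subjects in stratum $Z_i$ outside fold $k_i$. Let $\widehat\tau$ and $\widehat{\mathbb V}$ be the empirical mean and variance of $\widehat\varphi_{i,1}-\widehat\varphi_{i,0}$, and let
$$\mathcal W_N=\sqrt N(\widehat\tau-\tau)/\widehat{\mathbb V}^{1/2}.$$
The Wald interval covers $\tau$ when $|\mathcal W_N|\le z_{\alpha/2}$, the upper $\alpha/2$ normal quantile.

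## 3 Feedback between allocation and prompts

This section explains the thresholds informally and then defines the model that attains them.

### 3.1 Two links in the feedback loop

A change of size $x$ in the stratum proportions of a pool can change the distribution of a prompt by order $\sqrt m\,x$. This changes the signals in the current stage. The signals change the next stage's allocation, and hence the stratum proportions of the pool.

Each circuit takes two stages and multiplies a fluctuation by at most order $\sqrt m$. Starting from $N^{-1/2}$, the final signals fluctuate by at most order $(m^{\lfloor S/2\rfloor}/N)^{1/2}$. Under frequent updating, the two links behave like $y'=\sqrt m\,x$ and $x'=y$. The growth rate is then $m^{1/4}$, which must be compared with $\log N$.

### 3.2 A model that uses the loop

**Population.** Take strata $0,*,1,\dots,L$, each with probability $p=1/(L+2)$. Let $X,X',X''$ be independent fair signs, independent of $Z$, and let $W=(Z,X,X')$. For a small constant $\sigma>0$, set
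$$Y(0)=Y(1)=\begin{cases}X+\sigma X'',&Z=0,\\ \sigma(X+X'+X''),&Z\ne0.\end{cases}\tag{2}$$
There is no treatment effect, and stratum $0$ carries almost all the variance.

**Model.** Take $m$ odd, and write $\chi_t=2t-1$ and $g_\ell(Z)=\mathbb 1\{Z=\ell\}-\mathbb 1\{Z=*\}$. The parameters are constants $M,c_0>0$, an amplitude $a=a_N\to0$, and times $0<\lambda_1<\dots<\lambda_L<1$. Each stratum $\ell\in\{1,\dots,L\}$ is *active* in certain prespecified stages, all beginning at or after time $\lambda_\ell$, and *readable* in certain prespecified stages. Appendices D and E choose these stages. An arm-$t$ prompt returns the following output.

* **Target in stratum $*$.** Return $0$.
* **Target in stratum $\ell$.** Return $M(X-a\chi_thX')$, using the target's $X,X'$. If $\ell$ is inactive or there are no trial demonstrations, $h$ is a fair sign. Otherwise $h$ is the majority of independent $\pm1$ votes, one per demonstration. A demonstration with covariates $(Z,X)$ votes with mean
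$$\tfrac12\Big[\chi_t\big\{X\mathbb 1(Z=0)+a\,g_\ell(Z)\big\}-c_0\sqrt{p/(N\lambda_\ell)}\Big].\tag{3}$$
* **Target in stratum $0$.** The prompt *fires* if, for some readable $\ell$, the average of $\chi_tg_\ell$ over its trial demonstrations exceeds $1/(a\sqrt m)$. Return $MX$ if it fires and $0$ otherwise.

The votes carry a faint trace of whether the interim test statistic at time $\lambda_\ell$ exceeds $c_0$. Neyman allocation records that trace in the pools, and the term $a g_\ell$ amplifies it until a single prompt can read it. If the interim result is favorable, the model begins predicting almost perfectly. Later subjects then contribute almost nothing to $\mathcal W_N$, as if the trial had stopped. The resulting error inflation is the classical effect of repeated significance testing [Armitage et al., 1969].

## 4 Theoretical investigation

All results hold for an arbitrary sequence $B=B_N\ge1$. Define
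$$\Lambda=S\log(1+m^{1/4}/S).$$

**Assumption 4.1** (Regularity conditions)**.** *Each $(W_i,Y_i(0),Y_i(1))$ is drawn from a fixed population, independently of $\mathcal G_{i-1}$. Every stratum has positive probability. Outcomes and model outputs are bounded uniformly in $N$. For some $v_0>0$, $\mathbb E[\mathrm{Var}\{Y(t)\mid W\}\mid Z=z]\ge v_0$ for all $t,z$.*

Assumption 4.1 asks only boundedness of the model, and it allows unstructured baseline records.

**Theorem 4.2** (Validity below the threshold)**.** *Under Assumption 4.1, $\mathcal W_N\xrightarrow{\mathrm d}\mathcal N(0,1)$ in each of the following cases.*

*(i) The schedule is fixed and $m^{\lfloor S/2\rfloor}=o(N)$.*

*(ii) The schedule is arbitrary and $\Lambda=o(\log N)$.*

Theorem 4.2 is uniform over models with a common output bound, because the model may depend on $N$. Neither the allocations nor $\widehat{\mathbb V}$ need converge.

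**Theorem 4.3** (Sharpness for a fixed schedule)**.** *Fix $\alpha\in(0,1)$ and a schedule with $S\ge4$. Suppose $m=o(N)$ and $m^{\lfloor S/2\rfloor}/N\to\infty$. There are a three-stratum population with $Y(0)=Y(1)$ and a model, satisfying Assumption 4.1, such that*
$$\liminf_{N\to\infty}\Pr(|\mathcal W_N|>z_{\alpha/2})>\alpha,\qquad \frac1N\sum_{i=1}^N|e_i-\tfrac12|\xrightarrow{\mathrm p}0.$$
*If $S$ is even, the model does not depend on the stage.*

Theorem 4.3 shows that some stability condition, such as the limiting-score assumption of Li et al. [2026a], is needed above the threshold. Known propensities, convergent allocation, and $B\to\infty$ do not replace it.

**Theorem 4.4** (Loss of all coverage)**.** *Suppose the stages are equal, $m=o(N)$, and $\Lambda/\log N\to\infty$. For any $\alpha,\eta\in(0,1)$, there are a population with $Y(0)=Y(1)$ and a model, satisfying Assumption 4.1, such that*
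$$\liminf_{N\to\infty}\Pr(\mathcal W_N>z_{\alpha/2})\ge1-\eta,\qquad \frac1N\sum_{i=1}^N|e_i-\tfrac12|\xrightarrow{\mathrm p}0.$$

The quantity $\Lambda$ increases with $S$. Theorem 4.4 therefore applies when $m=o(N)$ is at least a positive power of $N$ and $S\to\infty$, however slowly. Moreover, for $S\ge\log N$,
$$\log\Big(1+\frac{m^{1/4}}{\log N}\Big)\le\frac{\Lambda}{\log N}\le\frac{m^{1/4}}{\log N},$$
and the upper bound holds for all $S$. This gives the following consequence.

**Corollary 4.5** (Threshold under frequent updating)**.** *If $m=o(\log^4N)$, limiting coverage is $1-\alpha$ for every schedule, population, and model satisfying Assumption 4.1. If there are $S\ge\log N$ equal stages, $m=o(N)$, and $m/\log^4N\to\infty$, the infimum of limiting coverage over such populations and models is zero.*

The proof of Theorem 4.2 also identifies which feature of the design causes these thresholds.

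**Proposition 4.6** (Stratified prompts)**.** *Suppose instead that each prompt samples a prespecified number of demonstrations from each stratum of the pool. These numbers may depend on the target's stratum. Under Assumption 4.1, $\mathcal W_N\xrightarrow{\mathrm d}\mathcal N(0,1)$ for every schedule whenever $m=o(N)$.*

Proposition 4.6 includes the same-stratum sampling rule of Li et al. [2026b]. It shows that the failures above come from letting allocation determine the stratum composition of a prompt.

## 5 Discussion

With demonstrations pooled across strata, the safe prompt size depends on how often the trial adapts. Every $m=o(N)$ is safe with two or three stages. The threshold is $N^{1/2}$ with four or five stages, $N^{1/3}$ with six or seven, and $\log^4N$ under sequential updating. A protocol that uses long prompts can avoid this dependence by fixing their stratum composition.

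These are worst-case asymptotic results. They do not suggest that existing LLMs behave like our construction, and they give no numerical cutoff for a particular trial. We do not treat $m$ of exactly the threshold order. For $S\to\infty$ with $S=o(\log N)$, we locate the transition only on the scale of $\Lambda$. The model in Theorem 4.4 uses the stage index, and we do not know whether that is necessary. Welfare-oriented allocation and delayed outcomes are also left open.

# Technical appendices

## A Preliminaries

**Good events.** Let $A_n$ be a martingale with bounded increments and $A_0=0$. Doob's inequality on the blocks $2^{j-1}<n\le2^j$ gives
$$\Pr\{|A_n|>u(Nn)^{1/4}\text{ for some }n\le N\}\le\frac{C}{u^2\sqrt N}\sum_{2^j\le2N}2^{j/2}\le\frac{C'}{u^2}.\tag{4}$$
Each proof applies Eq. (4) to a fixed number of martingales, mainly sums over arm–stratum–fold cells minus their compensators. We work on a *good event* on which all these bounds hold. Its probability is arbitrarily close to one when $u$ is large. Constants $c,C$ may depend on $u$ and on fixed parameters, but not on $N$ or the stage, and $N$ is taken sufficiently large.

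On the good event, each cell contains at least $cn$ of the first $n$ subjects once $n\ge CN^{1/3}$. Also, $\widehat v_{t,s}(z)\ge v_0/2$ whenever $\pi_s$ is bounded below. To see this, put $\varepsilon_i=Y_i(t)-\mathbb E\{Y_i(t)\mid W_i\}$. The cell sums of
$$\varepsilon_i,\qquad \varepsilon_i\mathbb E\{Y_i(t)\mid W_i\},\qquad \varepsilon_iY_i^\dagger(t),\qquad \varepsilon_i^2-\mathbb E(\varepsilon_i^2\mid Z_i=z)$$
are martingales. The fitted coefficients are bounded because of the floor $\gamma$. Expanding the squared residual around $\varepsilon_i$ gives $\widehat v_{t,s}(z)\ge v_0-o(1)$.

**Linear representation.** Let $\xi_i$ have first coordinate $(D_{i,0}-D_{i,1})Y_i-\tau$. Let its other coordinates be $D_{i,t}\mathbb 1\{Z_i=z,k_i=k\}$ and their products with $Y_i^\dagger(t)$. These vectors are bounded martingale differences, and
$$\widehat\varphi_{i,1}-\widehat\varphi_{i,0}-\tau=\widehat\beta^\top\xi_i.\tag{5}$$
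The vector $\widehat\beta$ is bounded, has first coordinate $1$, and otherwise consists of signed fitted intercepts and slopes.

**Sampling without replacement.** We use the following result of Diaconis and Freedman [1980, Theorem 4]. For an urn with $n$ balls of $J$ types, the laws of $m$ draws with and without replacement are within $2Jm/n$ in $\ell^1$ distance.

## B Proof of Theorem 4.2 and Proposition 4.6

In all cases $m=o(N)$. In case (ii), $\Lambda\ge\log(1+m^{1/4})$ gives $m=N^{o(1)}$.

**Step 1. Prompts with a given composition.** Fix $s,t,k$. For each stratum $z$, list the arm-$t$ records outside fold $k$ in enrollment order, and continue the list with fresh draws. These lists are independent, and list $z$ is i.i.d. with the law of $(W,Y(t))$ given $Z=z$. Indeed, one can generate the trial by drawing $(Z_i,k_i,T_i)$ first and then revealing the next unused entry of the relevant list.

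Let $f(w;\cdot)$ be the first or second moment of the model output for target $w$, averaged over the order of the demonstrations. For $\mathbf m=(m_z)$ with $\sum_zm_z=m$, let $U_{\mathbf m}(\mathbf n;w)$ average $f$ over all choices of $m_z$ entries among the first $n_z$ entries of each list. Its mean $\theta_{\mathbf m}(w)$ does not depend on $\mathbf n$. With $n_0=\lfloor cN\rfloor$, define
$$\Delta_{\mathbf m}=\int\sup_{\min_z n_z\ge n_0}|U_{\mathbf m}(\mathbf n;w)-\theta_{\mathbf m}(w)|\,dP_W(w).$$
We claim that, for each $q\ge2$,
$$\|\Delta_{\mathbf m}\|_{L^q}\le C_q\sqrt{m/N}.\tag{6}$$

The argument combines the blocking of Hoeffding [1963] with the iterated maximal inequality of Cairoli [1970]. Let $V$ average $f$ over $\lfloor n_0/m\rfloor$ disjoint prompts of composition $\mathbf m$, formed from the first $n_0$ entries of the lists. The terms are bounded and independent, so $\|V-\theta_{\mathbf m}\|_{L^q}\le C_q\sqrt{m/N}$.

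Let $E^z_n$ average over permutations of the first $n$ entries of list $z$. It is a conditional expectation with respect to a $\sigma$-field that decreases in $n$, and
$$U_{\mathbf m}(\mathbf n;w)-\theta_{\mathbf m}(w)=E^1_{n_1}\cdots E^J_{n_J}(V-\theta_{\mathbf m}).$$
Applying Doob's $L^q$ inequality once per list and integrating over $w$ proves Eq. (6).

**Step 2. Two copies of the trial.** Set $i_0=0$ in case (i). Otherwise set $i_0=\lceil\epsilon N\rceil$ for a fixed $\epsilon\in(0,1/3)$. Run two copies of the trial that share $\mathcal G_{i_0}$ and are conditionally independent afterwards. A prime marks the second copy, and we work on the good events of both.

Let $x_s$ be the largest difference between their cell counts after stage $s$, divided by $N$. Define $y_s$ in the same way using the cell sums of $1,Y,Y^2,Y^\dagger,(Y^\dagger)^2$, and $YY^\dagger$.

If $N_{s-1}\le i_0$, the copies use the same pools and allocation in stage $s$. Otherwise $\pi_{s-1}\ge c$. The cell counts and residual variances are then bounded below as in Appendix A, so Eq. (1) gives $\max_z|e_s(z)-e_s'(z)|\le Cy_{s-1}$.

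For such a stage, let $\mathsf p$ be the law of the stratum composition of a prompt from $\mathcal P_{s,t,k}$, with $\mathsf p=0$ if the pool is too small. The stratum proportions in the two pools are bounded below and differ by $O(x_{s-1})$. The Kullback–Leibler divergence between the corresponding multinomial laws is thus $O(mx_{s-1}^2)$. The Diaconis–Freedman bound and Pinsker's inequality yield
$$\|\mathsf p-\mathsf p'\|_1\le Cm/N+C\sqrt m\,x_{s-1}.$$

The pool average of $f$ is $U=\sum_{\mathbf m}\mathsf p(\mathbf m)U_{\mathbf m}$, evaluated at the realized counts. Exchange $\mathsf p$ and $\mathsf p'$ in $U$ and $U'$, and then replace each average by $\theta_{\mathbf m}$. This gives
$$\int|U-U'|\,dP_W\le C\|\mathsf p-\mathsf p'\|_1+\sum_{\mathbf m}\{\mathsf p'(\mathbf m)\Delta_{\mathbf m}+\mathsf p(\mathbf m)\Delta'_{\mathbf m}\}.\tag{7}$$
Let $R_s$ be $m/N$ plus the last sum, added over $t$, $k$, and both choices of $f$. Set $R_s=0$ if $N_{s-1}\le i_0$.

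Given the past and $(W_i,k_i)$, the two signals are independent of each other and of $(T_i,Y_i)$. If $U^{(1)},U^{(2)}$ are the pool averages of the two output moments, a signal has mean $U^{(1)}$ and second moment $(1-1/B)(U^{(1)})^2+U^{(2)}/B$. Hence Eq. (7) controls the compensators of all the cell sums, uniformly in $B$. The compensators of the counts depend only on allocation. By Eq. (4),
$$\begin{aligned}x_s&\le CN^{-1/2}+C\sum_{j\le s}r_jy_{j-1},\\ y_s&\le CN^{-1/2}+C\sum_{j\le s}r_j\big(y_{j-1}+\sqrt m\,x_{j-1}+R_j\big).\end{aligned}\tag{8}$$

Let $\Gamma=N^{-1}\sum_{i>i_0}\mathbb E(\xi_i\xi_i^\top\mid\mathcal G_{i-1})$. Its entries depend on the signals only through their first two conditional moments, and they are Lipschitz in the allocations. Also, $\widehat\beta$ is Lipschitz in the normalized final cell sums. Thus $\|\widehat\beta-\widehat\beta'\|+\|\Gamma-\Gamma'\|$ is at most a constant times the second right-hand side of Eq. (8) at $s=S$.

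**Step 3. Solving the recursion.** We show that this right-hand side is $o_p(1)$.

In case (i), the copies are independent. In particular, $\mathsf p'$ is independent of $\Delta_{\mathbf m}$, so Eq. (6) gives $R_j=O_p(\sqrt{m/N})$. Since $R_1=x_0=y_0=0$, induction in Eq. (8) bounds its two right-hand sides by
$$O_p\big(\{m^{\lfloor(s-1)/2\rfloor}/N\}^{1/2}\big)\quad\text{and}\quad O_p\big(\{m^{\lfloor s/2\rfloor}/N\}^{1/2}\big).$$

In case (ii), there are at most $CN(m+1)^J\le CN^2$ variables $\Delta_{\mathbf m}$ over all stages. Eq. (6) with $q=16$ gives $\max_jR_j=O_p(N^{-1/3})$. For $u_s=y_s+m^{1/4}x_s$, Eq. (8) implies
$$u_s\le O_p(N^{-1/3})+Cm^{1/4}\sum_{j\le s}r_ju_{j-1}.$$
The discrete Gronwall inequality and concavity of the logarithm give
$$\max_su_s\le O_p(N^{-1/3})\prod_j(1+Cm^{1/4}r_j)\le O_p(N^{-1/3})e^{C\Lambda}.$$
This remains $o_p(1)$ after multiplication by $m^{1/4}$, as required.

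For Proposition 4.6, apply Eq. (7) separately in each target stratum. Now $\mathsf p=\mathsf p'$ is deterministic. The term $\sqrt m\,x_{j-1}$ disappears from Eq. (8), and $\mathbb E\sum_jr_jR_j=O(\sqrt{m/N})$. Gronwall's inequality again gives the claim.

**Step 4. Central limit theorem.** Let $(\bar\beta,\bar\Gamma)=\mathbb E\{(\widehat\beta,\Gamma)\mid\mathcal G_{i_0}\}$. By Step 3, boundedness, and conditional Jensen's inequality, $(\widehat\beta,\Gamma)-(\bar\beta,\bar\Gamma)=o_p(1)$.

Put $\bar v=\bar\beta^\top\bar\Gamma\bar\beta$. For any $\beta$ with first coordinate $1$, conditioning on $W_i,k_i,T_i$ and the signals shows that $\mathbb E\{(\beta^\top\xi_i)^2\mid\mathcal G_{i-1}\}\ge v_0$. Hence $\bar v\ge v_0/2$.

The variables $\bar\beta^\top\xi_i/\sqrt{N\bar v}$, for $i>i_0$, are martingale differences of size $O(N^{-1/2})$. Their conditional variances sum to $1+o_p(1)$. Their sum $Z_N^\circ$ therefore converges to $\mathcal N(0,1)$ by the martingale central limit theorem [Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance]. Eq. (5) gives
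$$\sqrt N(\widehat\tau-\tau)=\sqrt{\bar v}\,Z_N^\circ+E_N+o_p(1),\qquad \widehat{\mathbb V}=\bar v+O(i_0/N)+o_p(1).$$
Here $E_N$ is the contribution of the first $i_0$ subjects, and $\mathbb EE_N^2\le Ci_0/N$. The constants in these last bounds do not depend on $\epsilon$. Letting $N\to\infty$ and then $\epsilon\to0$ completes the proof. □

## C Analysis of the model in Section 3.2

Throughout, $m=o(N)$, $a\to0$, $a\ge1/\log N$, and the schedule is fixed or has equal stages. Put $\nu_s=N^{-1/2}\pi_s^{-3/4}$, so that $\sum_{j\ge2}r_j\nu_{j-1}=O(N^{-1/2})$. Define
$$G(\pi)=(pN)^{-1/2}\sum_{i\le\pi N}(2T_i-1)X_i\mathbb 1\{Z_i=0\}.$$
Its increments are i.i.d. under any allocation, so $G$ converges weakly to standard Brownian motion. Let $\iota_\ell=1$ if $G(\lambda_\ell)>c_0\sqrt{\lambda_\ell}$ and $\iota_\ell=-1$ otherwise. At an arbitrarily small cost in probability, we add to the good event that, for every $\ell$,
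$$|G(\lambda_\ell)-c_0\sqrt{\lambda_\ell}|\ge c,\qquad \sup_{|\pi-\lambda_\ell|\le4a}|G(\pi)-G(\lambda_\ell)|\le a^{1/4}.\tag{9}$$

Fix $\ell$ and suppress it where possible. Let $H_{s,t,k}$ be the conditional mean of $h$ given $\mathcal P_{s,t,k}$. Write $\bar H_s$ for its average over $(t,k)$ and $\|H_s\|$ for its largest absolute value.

**Lemma C.1** (Response of allocation)**.** *On the good event, $e_{s+1}(*)=1/2+O(\nu_s)$ and $e_{s+1}(\ell)=1/2+\vartheta_{s+1}+O(\nu_s)$, where $\vartheta_1=0$ and*
$$\Big|\vartheta_{s+1}-\frac{a}{4\pi_s}\sum_{j\le s}r_j\bar H_j\Big|\le\frac{Ca^2}{\pi_s}\sum_{j\le s}r_j\|H_j\|.\tag{10}$$
*Put $Q_s=\sum_{j\le s}r_j\vartheta_j$. If $\pi_s\ge\lambda_1$, the average of $\chi_tg_\ell$ over $\mathcal P_{s+1,t,k}$ is*
$$\kappa_{s,t,k}Q_s+O(N^{-1/2}),\qquad c\le\kappa_{s,t,k}\le C.\tag{11}$$

*Proof.* The allocation claims are trivial if $\nu_s$ exceeds a small constant. Otherwise Eq. (4) puts each empirical moment in an arm–stratum cell within $O(\nu_s)$ of the corresponding ratio of compensators. This proves the claim for stratum $*$.

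In cell $(t,\ell)$, these ratios are zero for $Y$ and $Y^\dagger$. For $Y^2$, $YY^\dagger$, and $(Y^\dagger)^2$, they are
$$3\sigma^2,\qquad \sigma M(1-a\chi_tu_t),\qquad M^2(1+a^2/B+a^2u_t').$$
Here $u_t$ and $u_t'$ average $H_{j,t,k}$ and $(1-1/B)H_{j,t,k}^2$. The averages are uniform over folds, and stage $j\le s$ has weight proportional to $r_j$ times its arm-$t$ probability. Both are $O(A_s)$, where $A_s=\pi_s^{-1}\sum_{j\le s}r_j\|H_j\|$.

We take $M^2\ge2\gamma$, so the floor does not bind. Therefore
$$\frac{\widehat v_{t,s}(\ell)}{\sigma^2}=3-\frac{(1-a\chi_tu_t)^2}{1+a^2/B+a^2u_t'}+O(\nu_s)=v^\circ+2a\chi_tu_t+O(a^2A_s+\nu_s),$$
where $v^\circ=3-(1+a^2/B)^{-1}=2+O(a^2)$ is common to both arms. Expanding Eq. (1) gives
$$e_{s+1}(\ell)=\tfrac12+\tfrac a8(u_0+u_1)+O(a^2A_s+\nu_s).$$
In particular, $e_j(\ell)=1/2+O(a+\nu_{j-1})$ for all $j\ge2$. An active stage has $\pi_{j-1}\ge\lambda_1$, so its weight in $u_t$ is $(r_j/\pi_s)\{1+O(a)\}$. Inactive stages have $H_j=0$. This proves Eq. (10).

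Finally, Eq. (4) shows that the pool sum of $\chi_tg_\ell$ is
$$(1-1/K)pN\sum_{j\le s}r_j\{e_j(\ell)-e_j(*)\}+O(\sqrt N)=(1-1/K)pNQ_s+O(\sqrt N).$$
The pool size lies between $cN$ and $N$, which proves Eq. (11). □

A prompt average of $\chi_tg_\ell$ has conditional variance at most $1/m$. Chebyshev's inequality therefore gives the following *reading rule*. If the pool averages for all readable strata are at most $1/(2a\sqrt m)$, a prompt fires with probability at most $4La^2$. If one of them is at least $2/(a\sqrt m)$, a prompt fires with probability at least $1-a^2$.

For a stage boundary $\pi^\dagger\ge\lambda_1$, say that the model *switches at $\pi^\dagger$ through stage $s$* if, for every $j\le s$, all firing probabilities in stage $j$ are within $4La^2$ of $\mathbb 1\{\pi_{j-1}\ge\pi^\dagger\}$. When $\pi^\dagger=1$, we say that there is *no switch*.

**Lemma C.2** (Effect of a switch)**.** *(a) On the good event, if the model switches at some $\pi^\dagger$ through stage $s$, then $\sum_{j\le s}r_j\max_z|e_j(z)-1/2|=O(a)$.*

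*(b) Suppose $N\pi^\dagger$ is a stopping time, $M^2(1-\pi^\dagger)\ge2\gamma$ whenever $\pi^\dagger<1$, and the model switches at $\pi^\dagger$ through stage $S$ with probability tending to one. Then, for every $\epsilon>0$,*
$$\lim_{\sigma\to0}\limsup_{N\to\infty}\Pr\big\{|\mathcal W_N-G(\pi^\dagger)/\sqrt{\pi^\dagger}|>\epsilon\big\}=0.$$

*Proof.* (a) Lemma C.1 handles all strata except $0$. After stage $j\le s$, let $q_t$ be the fraction of the compensator of the count in cell $(t,0)$ that accrued after $\pi^\dagger$. Up to $O(a^2+\nu_j)$, the empirical outcome variance, covariance, and signal variance in this cell are $1+\sigma^2$, $Mq_t$, and $M^2q_t$.

The resulting residual variance is the same Lipschitz function of $q_t$ in both arms, and this function is at least $\sigma^2$. Since $q_t=0$ unless $\pi_j\ge\lambda_1$,
$$|e_{j+1}(0)-\tfrac12|\le C(a^2+\nu_j)+C|q_1-q_0|\le C(a^2+\nu_j)+C'\sum_{j'\le j}r_{j'}|e_{j'}(0)-\tfrac12|.$$
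Summing with weights $r_{j+1}$ and applying Gronwall's inequality proves (a).

(b) All final intercepts are $o_p(1)$. The moment calculation in (a), applied outside each fold, gives $M\widehat\omega_t=1+o_p(1)$ in stratum $0$ on $\{\pi^\dagger<1\}$. Let
$$\psi_i=2(2T_i-1)X_i\mathbb 1\{Z_i=0,\ i\le N\pi^\dagger\}.$$
Then $\widehat\varphi_{i,1}-\widehat\varphi_{i,0}-\psi_i$ is a linear combination of a fixed number of bounded martingale difference sequences. They are of three kinds.

* The terms from $\sigma X''$ in stratum $0$, and from outcomes and slopes in other strata, have coefficients $O(\sigma)$.
* The intercept terms and the post-switch terms $D_{i,t}(M\widehat\omega_t-1)X_i$ in stratum $0$ have coefficients $o_p(1)$.
* The remaining terms in stratum $0$ are $D_{i,t}[Y_i^\dagger(t)-MX_i\mathbb 1\{i>N\pi^\dagger\}]$ and the pre-switch terms $\{D_{i,0}-D_{i,1}-2(2T_i-1)\}X_i$. They have bounded coefficients, and their average second moments tend to zero by the switching property and (a).

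Consequently,
$$\sqrt N\,\widehat\tau=2\sqrt p\,G(\pi^\dagger)+\sigma O_p(1)+o_p(1),\qquad\widehat{\mathbb V}=4p\pi^\dagger+O(\sigma)+o_p(1),$$
where the bounds in $O_p(1)$ and $O(\sigma)$ are uniform in $\sigma$. Since $\tau=0$ and $\pi^\dagger\ge\lambda_1$, the claim follows. □

**Lemma C.3** (Response of votes)**.** *On the good event, let stage $s+1$ be active for $\ell$, and put $y_s=\sqrt m\,(N^{-1/2}+a|Q_s|)$. Then $\|H_{s+1}\|\le C\min(1,y_s)$. If $\iota_\ell Q_s\ge0$, we also have $\iota_\ell\bar H_{s+1}\ge c\min(1,y_s)$ under either of the following conditions.*

*(a) $a|Q_s|\ge C_1N^{-1/2}$, for a sufficiently large constant $C_1$.*

*(b) $|\pi_s-\lambda_\ell|\le4a$, and there is no switch through stage $s$.*

*Proof.* The majority of $m$ independent signs with mean $x$ has mean $\mathrm{Maj}(x)$. This function is odd, with derivative
$$m2^{1-m}\binom{m-1}{(m-1)/2}(1-x^2)^{(m-1)/2}.$$
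Thus $\mathrm{Maj}'(0)\asymp\sqrt m$ and $\mathrm{Maj}(x)\asymp\min(1,\sqrt m\,x)$ on $[0,1]$. For $x=O(N^{-1/2})$, we have $\mathrm{Maj}(x)=\mathrm{Maj}'(0)x\{1+o(1)\}$.

By Eqs. (3), (4), and (11), the pool mean of a vote is
$$x_{t,k}=\tfrac12(\zeta_{t,k}+a\kappa_{s,t,k}Q_s),\qquad\zeta_{t,k}=O(N^{-1/2}).$$
Records take finitely many values, so the Diaconis–Freedman bound gives $H_{s+1,t,k}=\mathrm{Maj}(x_{t,k})+O(m/N)$. The error is $o(\sqrt{m/N})$, and the upper bound follows. Under (a), every $\iota_\ell x_{t,k}$ is at least $ca|Q_s|$, which gives the lower bound.

Under (b), Lemma C.2(a) shows that every pool has size $\{1+o(1)\}(1-1/K)N_s/2$. Each earlier subject belongs to $K-1$ pools. Hence the average of $\zeta_{t,k}$ over $(t,k)$ is
$$\bar\zeta=\sqrt{p/N}\,\big\{G(\pi_s)/\pi_s-c_0/\sqrt{\lambda_\ell}+o(1)\big\}.$$
Eq. (9) gives $\iota_\ell\bar\zeta\ge cN^{-1/2}$. If (a) fails, every $x_{t,k}$ is $O(N^{-1/2})$. Averaging the linear expansion of $\mathrm{Maj}$ then gives the lower bound. □

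## D Proof of Theorem 4.3

**Step 1. Parameters.** Let $d=\lfloor S/2\rfloor\ge2$. A model can ignore the last demonstrations in a prompt. We may therefore replace $m$ by the largest odd integer not exceeding $\min\{m,(N\log N)^{1/d}\}$. Then $\rho=m^d/N\to\infty$ and $\rho\le\log N$.

Take $a=1/\log\rho$, $L=1$, $\lambda_1=\pi_1$, $c_0=1$, and $M^2=2\gamma/r_S$. Stratum $1$ is active and readable whenever the prompt has trial demonstrations. If $S$ is odd, make all stratum-$0$ prompts fire in the last stage. For even $S$, no stage index is used.

Write $\iota=\iota_1$ and $b_j=a^{2j-1}m^{j/2}N^{-1/2}$. Then $ab_0=N^{-1/2}$, and
$$\frac{b_{j+1}}{b_j}=a^2\sqrt m\to\infty,\qquad\sqrt m\,b_{d-2}\to0,\qquad a\sqrt m\,b_{d-1}=a^{2d-2}\sqrt\rho\to\infty.\tag{12}$$

**Step 2. Amplification.** Work on the good event. We have $H_1=0$ and $Q_1=Q_2=0$. Alternating the upper bound of Lemma C.3 with Eq. (10) gives, for $j\ge0$,
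$$|Q_s|\le Cb_j\quad(s\le2j+2),\qquad a\|H_s\|\le Cb_{j+1}\quad(s\le2j+3).\tag{13}$$
For $1\le j\le d-1$, Eqs. (10), (12), and (13) therefore imply
$$Q_{2j+1}=\frac{r_{2j}r_{2j+1}}{4\pi_{2j}}\,a\bar H_{2j}+o(b_j).$$

Lemma C.3(b) gives $a\iota\bar H_2\ge cb_1$, so $\iota Q_3\ge cb_1$. If $\iota Q_{2j-1}\ge cb_{j-1}$ for some $2\le j\le d-1$, then Lemma C.3(a) and Eq. (12) give $a\iota\bar H_{2j}\ge cb_j$. By induction, $\iota Q_{2d-1}\ge cb_{d-1}$.

Now apply Eqs. (11)–(13) and the reading rule. There is no switch through stage $2d-1$. In stage $2d$, the firing probability is within $4a^2$ of $\mathbb 1\{\iota=1\}$. The model thus switches at $\pi^\dagger=\pi_{2d-1}$ if $\iota=1$, and at $\pi^\dagger=\pi_{2d}$ otherwise. Lemma C.2 applies, and part (a) gives the claim about allocation.

**Step 3. Rejection probability.** For standard normal variables $V_1,V_2$ with correlation $\varrho$ and joint density $\phi_\varrho$, put $\Pi(\varrho)=\Pr(V_1>1,|V_2|>z_{\alpha/2})$. The Brownian limit of $G$ gives
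$$\Pr\big\{|G(\pi^\dagger)|>z_{\alpha/2}\sqrt{\pi^\dagger}\big\}\to\alpha+\Pi\big(\sqrt{\pi_1/\pi_{2d-1}}\big)-\Pi\big(\sqrt{\pi_1/\pi_{2d}}\big).$$
The identity $\partial_\varrho\Pr(V_1>x,V_2>y)=\phi_\varrho(x,y)$ of Plackett [1954] yields
$$\Pi'(\varrho)=\phi_\varrho(1,z_{\alpha/2})-\phi_\varrho(1,-z_{\alpha/2})>0\qquad(0<\varrho<1).$$
The limiting rejection probability therefore exceeds $\alpha$. The limit law of $G(\pi^\dagger)/\sqrt{\pi^\dagger}$ has no atoms and does not depend on $\sigma$. Lemma C.2(b) completes the proof for a sufficiently small fixed $\sigma$. □

## E Proof of Theorem 4.4

**Step 1. Parameters.** Discard one demonstration if necessary to make $m$ odd. Put $\rho=\Lambda/\log N\to\infty$ and $a=1/\log\rho$. Since $S\ge\rho$ and $m^{1/4}\ge\rho$,
$$aS\to\infty,\qquad a^4\sqrt m\to\infty,\qquad a^2\Lambda/\log N\to\infty.\tag{14}$$
Take $\lambda_\ell=4^{\ell-L-1}$, $c_0=z_{\alpha/2}+1$, and $M^2=4\gamma$. Let $s_\ell=\lceil\lambda_\ell S\rceil$ and $w=\lceil aS\rceil$. Stratum $\ell$ is active in stages $s_\ell+1,\dots,s_\ell+3w$ and readable afterwards. For large $N$, these windows are disjoint and lie within $4a$ of their times $\lambda_\ell$.

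Let $\pi^\dagger=\pi_{s_\ell+3w}$ for the first $\ell$ with $\iota_\ell=1$, and let $\pi^\dagger=1$ if there is none. Then $N\pi^\dagger$ is a stopping time.

**Step 2. Amplification within a window.** Work on the good event, and suppose there is no switch through stage $s_\ell+3w$. Before the window, $H_s=Q_s=0$. Lemma C.3(b) and Eq. (10) show inductively that $\iota_\ell Q_s\ge0$ and $\iota_\ell\bar H_s\ge c\|H_s\|$ throughout the window. Both statements persist afterwards, because $H_s=0$ there.

Put $P_s=S^{-1}\sum_{j\le s}\iota_\ell\bar H_j\in[0,1]$ and $\mu=am^{1/4}$, and take $y_s$ from Lemma C.3. Eq. (10) gives $\iota_\ell\vartheta_{s+1}\ge aP_s/8$ for all $s$. Within the window, therefore,
$$P_{s+1}-P_s\ge\frac cS\min(1,y_s),\qquad y_{s+1}-y_s\ge\frac{\mu^2}{8S}P_s.$$
As long as $y_s\le1$, the quantity $y_s+\mu P_s$ grows by a factor of at least $1+c\mu/S$ per stage. It starts at a value of at least $N^{-1/2}$. If $y_{s_\ell+w}\le1$, then monotonicity of $y_s$ and concavity of the logarithm give
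$$1+\mu\ge N^{-1/2}(1+c\mu/S)^w\ge N^{-1/2}\exp(ca^2\Lambda).$$
This contradicts Eq. (14), since $\mu\le N$.

Thus $y_s>1$ from stage $s_\ell+w$ onward. The next $w$ stages give $P_{s_\ell+2w}\ge ca$, and the last $w$ give
$$\iota_\ell Q_s\ge ca^3\qquad\text{for all }s\ge s_\ell+3w.\tag{15}$$

**Step 3. Reading the result.** No prompt fires before the first window ends. If $\iota_\ell=-1$, Eqs. (11) and (15) bound every later pool average for $\ell$ from above by $CN^{-1/2}\le1/(2a\sqrt m)$. So, as long as all signs are negative, the reading rule shows that there is no switch through the next window, and Step 2 applies again.

At the first positive sign, all later pool averages for that stratum are at least $ca^3$. This exceeds $2/(a\sqrt m)$ by Eq. (14). Hence the model switches at $\pi^\dagger$ through stage $S$. Lemma C.2 applies, and part (a) gives the claim about allocation.

**Step 4. Rejection probability.** If some $\iota_\ell=1$, Eq. (9) gives $G(\pi^\dagger)/\sqrt{\pi^\dagger}\ge z_{\alpha/2}+1-o(1)$. The vector $(G(\lambda_\ell)/\sqrt{\lambda_\ell})_{\ell\le L}$ converges to $L$ consecutive terms of a stationary standard Gaussian autoregression with coefficient $1/2$. This process is ergodic, so the probability that none of the terms exceeds $c_0$ tends to zero as $L\to\infty$.

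Choose $L$ to make that probability less than $\eta/2$. Then use Lemma C.2(b) to choose $\sigma$ so that the limiting upper probability of an approximation error above $1/2$ is less than $\eta/2$. It follows that $\liminf_N\Pr(\mathcal W_N>z_{\alpha/2})\ge1-\eta$. □
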